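\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Permutation Testing for Local and Global Spatial Autocorrelation\\ at Every Significance Level in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo permutation test needs about $1/\alpha$ permutations to reject at level $\alpha$. Analytic bounds on the p-value avoid this cost, but the power they lose depends on the data. We construct exactly valid p-values whose cost is polynomial in the sample size, whatever the level, and compare them with the exhaustive permutation test on every dataset. For an arbitrary statistic with polynomially many values, we recover, up to a polynomial factor, the significance that survives randomly disturbing just over half of the sites. For a statistic of order $d$, we reject at level $\alpha$ once it exceeds $2^d+\eps$ times its exact critical value at level $\alpha/2$. Both one half and $2^d$ are optimal: a general procedure that improves either needs exponentially many evaluations of the statistic. The factor is $2+\eps$ for local Gamma indices and scan statistics, essentially $4+\eps$ for Moran's $I$, and at most $25$ for every global Gamma index. Weights and data are arbitrary, and no Markov chain is assumed to mix. In contrast, under a standard complexity assumption, no efficiently computable upper bound on the p-value of Moran's $I$ achieves any constant factor.
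\end{abstract}

\tableofcontents

\section{Introduction}

Colour a map of $n$ electoral districts by vote share and the pattern is often plain at a glance. Its permutation p-value may be exponentially small in $n$, yet a simulation with $B$ permutations will report $1/(B+1)$. The difference matters once we correct for a search over many regions or neighbourhood structures, and there is no second copy of the map to sample. How much of the evidence seen by the exhaustive test can be validly claimed in a feasible amount of time? We give a sharp answer for procedures that work by evaluating the test statistic.

The usual local and global indicators of spatial association (LISA and GISA) are instances of the Gamma index \citep{Mantel,Anselin}. \citet{KY} proposed replacing simulation by tail bounds derived from Khintchine inequalities. They treat binary weights, and their global bound concerns $n$ independent permutations, one for each row. They observed a loss of power for skewed data, and they named general weights and multivariate or functional responses as directions for further work. For the ordinary randomization, \citet{Zou} have since proved Hanson--Wright and Bennett inequalities, and \citet{LSX} a moderate deviation theorem. These results do not track the true tail for all data at all levels. Relative approximation is possible for special linear statistics \citep{Vandin}, but we show that nothing comparable can be expected for Moran's $I$.

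Other work improves the simulation itself. \citet{DDM} make each permutation cheaper. The Markov chain tests of \citet{BC} and \citet{CFP} and the e-values of \citet{DER} are valid without mixing, but the evidence they can report is limited by the number of samples. The importance sampling p-values of \citet{Harrison} have no such limit, but need a good proposal distribution. Multilevel splitting \citep{Golikov} estimates very small p-values when its chains mix.

Our starting point is that a valid p-value need not be an upper bound on the permutation p-value. We start a Markov chain at the observed arrangement, bias it towards large values of the statistic, and slowly remove the bias. Validity is the identity of \citet{Jarzynski} and \citet{Neal}, used in reverse as in \citet{Grosse}. The new content is the guarantee on power and its sharp constant. The chain may be very far from mixing, but it is nearly balanced at most times, an idea we take from \citet{LMRRW}. We prove that every nearly balanced law is spread out. That step resembles the moment method of \citet{AS}, and it uses an entropy inequality for random cycles related to those of \citet{GQ} and \citet{BrC}. To our knowledge, no valid polynomial time test was previously known to come within a constant factor of the permutation critical value for all data and levels, even for Moran's $I$.

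Section~\ref{sec:methods} fixes notation. Section~\ref{sec:theory} states the general theorems and specializes them to LISA and GISA. All proofs are in the appendix.

\section{Methods for testing spatial association}\label{sec:methods}

\subsection{Local and global indicators}

Let $W=(w_{i,j})$ be a real weight matrix with zero diagonal on $n$ sites. Let $\lambda_{u,v}=\lambda(y_u,y_v)$ be a symmetric measure of proximity between observations. An arrangement $z\in\Sn$ places $y_{z(i)}$ at site $i$. The local and global Gamma indices are
\[
\gamma_i(z)=\sum_{j\ne i}w_{i,j}\lambda_{z(i),z(j)},\qquad \gamma(z)=\sum_i\gamma_i(z).
\]
With $\hat\sigma^2=n^{-1}\sum_u(y_u-\bar y)^2$, Moran's $I$ takes $\lambda_{u,v}=(y_u-\bar y)(y_v-\bar y)/\hat\sigma^2$ and Geary's $C$ takes $\lambda_{u,v}=(y_u-y_v)^2/\hat\sigma^2$.

\subsection{Permutation tests and valid p-values}

Let $\mu$ be the uniform law on $\Sn$, and write $\mu(f)$ for the mean of $f$. We condition on the unordered data, so that a statistic is a fixed function $T$ on $\Sn$. Under the null hypothesis of exchangeability, the observed arrangement $x$ has law $\mu$. Put
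\[
t=T(x),\qquad p(u)=\mu(T\ge u).
\]
The exhaustive test reports $p(t)$. Restricted randomization, which fixes one site, is the same problem on $\mathbb S_{n-1}$.

A \emph{procedure} receives $x$, may evaluate $T$ and draw random numbers, and returns $\hat p$. It is \emph{valid} if $\mathbb P(\hat p\le\alpha)\le\alpha$ for every $T$ and $\alpha$ when $x\sim\mu$. It is \emph{polynomial} if it uses $n^{O(1)}$ evaluations and real arithmetic operations.

Validity will always be exact. In statements about power, constants depend only on the parameters declared fixed, and $n$ is large in terms of these. The phrase \emph{with high probability} means with probability $1-O(n^{-2})$ over the procedure's own randomness, uniformly in $T$ and $x$. Thus no model for the alternative is involved.

\section{Theory}\label{sec:theory}

\subsection{An annealed permutation test}

For a uniformly random $\ell$-cycle $\sigma$ of the sites, let $P_\ell f(z)=\E f(z\sigma)$. After
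\begin{equation}\label{eq:k}
k=\Big\lceil\frac n\ell\log\frac1{1-s}\Big\rceil
\end{equation}
independent $\ell$-cycles, a fraction of about $s$ of the sites has been disturbed. Let $t_s$ be the median of $T$ after $x$ is disturbed in this way. Precisely, $t_s$ is the largest $v$ with $P_\ell^k\one_{\{T\ge v\}}(x)\ge1/2$.

\begin{theorem}[Arbitrary Statistics]\label{thm:any}
Fix integers $b\ge1$ and $\ell\ge2$, a fraction $s\in(0,1)$, and $0<c<(1-s)^{-(1-1/\ell)}-1$. There is a valid polynomial procedure such that, for every $T:\Sn\to\{1,\dots,n^b\}$ and every $x$, with high probability
\begin{equation}\label{eq:any}
\hat p\le n^C\,p(t_s)^c.
\end{equation}
\end{theorem}

Nothing is assumed about $T$ except that it has been rounded to polynomially many values. As $\ell$ grows, the limit on $c$ tends to $s/(1-s)$, so $c=1$ is available for every $s>1/2$. With $\ell=2$, it is available for the significance that survives $0.7n$ random swaps. For the usual statistics, the effect of a disturbance is controlled by the following condition.

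\begin{condition}[Order $d$]\label{cond}
$T\ge0$, and $P_\ell T\ge(1-d\ell/n)T$ for $2\le\ell\le n/2$.
\end{condition}

This condition is preserved by sums and by maxima over families of any size. It places no restriction on moments or outliers.

\begin{theorem}[Statistics of Order $d$]\label{thm:order}
Fix $d\ge1$, $\kappa>1$ and $0<c<\kappa^{1/d}-1$. There is a valid polynomial procedure such that, for every $T$ of order $d$ and every $x$, with high probability
\begin{equation}\label{eq:order}
\hat p\le n^C\,p(t/\kappa)^c.
\end{equation}
Furthermore, if $\kappa>2^d$, there is one for which $\hat p\le2\,p(t/\kappa)$ with high probability.
\end{theorem}

In the last case, the test rejects at any level $\alpha$ as soon as $t$ exceeds $\kappa$ times the exact critical value at level $\alpha/2$. Its cost does not depend on $\alpha$. Neither $s/(1-s)$ nor $\kappa^{1/d}-1$ can be improved.

\begin{theorem}[Optimality]\label{thm:lower}
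Suppose that a valid procedure does one of the following, with probability at least $1/2$, for all $T$ and $x$ in the corresponding theorem:
\begin{enumerate}
\item[(a)] it achieves \eqref{eq:any} with a fixed $c>s/(1-s)$;
\item[(b)] it achieves \eqref{eq:order} with a fixed $c>\kappa^{1/d}-1$.
\end{enumerate}
Then it makes $e^{\Omega(n)}$ evaluations in the worst case. In (b), this holds even if validity is required only for statistics of order $d$.
\end{theorem}

Theorems~\ref{thm:any} and~\ref{thm:order} both apply the following algorithm to a positive statistic $S$ built from $T$.

\begin{algo}[The Annealed p-Value]\label{alg}
Given $S>0$, $x$, $\ell$ and a number of steps $M$, do the following for each $q=1,\dots,n^2$.
\begin{enumerate}
\item Set $X_0=x$ and $q_k=q(1-k/M)$.
\item For $k=0,\dots,M-1$, draw a uniform $\ell$-cycle $\sigma$. Set $X_{k+1}=X_k\sigma$ with probability $\frac12\min\{1,(S(X_k\sigma)/S(X_k))^{q_k}\}$, and $X_{k+1}=X_k$ otherwise.
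\item Let $\bar S_q$ be the geometric mean of $S(X_1),\dots,S(X_M)$, and set $e_q=(S(x)/\bar S_q)^q$.
\end{enumerate}
Return $\hat p=\min\{1,\,n^2/\sum_qe_q\}$.
\end{algo}

A Khintchine argument starts from $\mu(S\ge u)\le(\|S\|_q/u)^q$ and bounds the norm. Algorithm~\ref{alg} substitutes $\bar S_q$ for the norm. A slowly annealed chain in equilibrium would give $\bar S_q\approx\|S\|_q$, but our proofs do not need the two to be close.

The polynomials in our proofs have large degree. The following variant has a small explicit cost. It competes with the exact moment generating function instead of the exact tail.

\begin{proposition}[Explicit Cost]\label{prop:fast}
Let $n\ge6$ and fix $\theta>0$ independently of $x$. In one step, draw a uniform $m\in\{1,\dots,n\}$, a uniform $m$-set $A$ of sites, and independent uniform $i,j\in A$. Swap the values at $i$ and $j$. Then swap the values at $i$ and $j'$, where $j'\in A$ is chosen with probability proportional to $e^{\theta T}$ at the resulting arrangement. Let $X$ be the state after $\lceil4n\log n\rceil$ steps from $x$.

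Then $\hat p=\exp\{-\theta(t-T(X))\}$ is valid. If $T$ has order $d\ge1$, then for every $x$,
\[
\E\log\frac1{\hat p}\ge\theta t-\frac{2\log\mu(e^{6d\theta T})+1}{6d-1}.
\]
\end{proposition}

\subsection{Extensions to testing LISA}

Call $L(z)=\sum_ia_{i,z(i)}$ a \emph{linear} statistic, where the $a_{i,v}$ lie in any normed space. Under restricted randomization, every local Gamma index is linear.

\begin{corollary}[Local Gamma Index and Scan Statistics]\label{cor:lisa}
Fix $\kappa>2$. There is a valid polynomial procedure such that, for every linear $L$ and every $x$, with $T=\|L-\mu(L)\|$, we have $\hat p\le2\,p(t/\kappa)$ with high probability.
\end{corollary}

This covers real weights and multivariate or functional responses. With the supremum norm, it covers the largest absolute standardized Getis--Ord statistic $G_i^*$ over any collection of sites and neighbourhoods, provided this maximum can be evaluated. The comparison is then with the exact law of the maximum, with no Bonferroni correction. The two-sample Kolmogorov--Smirnov statistic, the maximum mean discrepancy and distance covariance also have this form.

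\subsection{Extensions to testing GISA}

We may symmetrize $W$ without changing $\gamma$. Let $m_i$ be its row sums and $\bar m$ their mean. Put
\[
\gamma^{(1)}(z)=\frac2{n-2}\sum_i(m_i-\bar m)\sum_{v\ne z(i)}\lambda_{z(i),v},\qquad
\Delta=\max_z|\gamma^{(1)}(z)|.
\]

\begin{corollary}[Global Gamma Index]\label{cor:gisa}
Fix $\kappa>4$ and let $T=|\gamma-\mu(\gamma)|$. Given any $W$, $\lambda$ and $x$, one can compute in polynomial time valid p-values which satisfy, with high probability,
\[
\hat p\le2\,p(t/\kappa-\Delta)\qquad\text{and}\qquad\hat p\le2\,p(t/25),
\]
respectively. If the row sums are equal, then $\Delta=0$. For Moran's $I$, $\Delta\le3\max_i|m_i-\bar m|$ for all data.
\end{corollary}

On a graph of bounded degree, the shift $\Delta$ for Moran's $I$ is bounded, whereas the standard deviation of $I$ is typically of order $\sqrt n$. The next theorem shows that bounding the p-value cannot give a guarantee of this kind.

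\begin{theorem}[No Analytic Bound]\label{thm:hard}
Assume that some problem in NP has no quasi-polynomial time algorithm. Fix $\kappa\ge1$ and $c,C>0$. No deterministic polynomial time algorithm, given rational weights and balanced $\pm1$ data, always returns a number $U$ with
\[
p(t)\le U\le n^Cp(t/\kappa)^c
\]
for the one-sided Moran statistic $T=(I-\mu(I))_+$.
\end{theorem}

For such data, $T$ has order $2n/(n-3)$. Theorem~\ref{thm:order} therefore applies to these same instances.

\section{Discussion and Future Extensions}

In the worst case, polynomial time costs a factor of exactly $2^d$ in the critical value of a statistic of order $d$. The lower bound concerns procedures that see only values of $T$. It does not show that $4$ is necessary for Moran's $I$ when $W$ is given explicitly, and we do not expect $25$ to be sharp. Whether a factor $1+\eps$ is possible for all data on planar maps remains open.

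The main theorems are about complexity. At moderate levels, ordinary simulation is cheaper than the procedures analysed here, and we report no numerical study. Proposition~\ref{prop:fast} is the natural place to begin one.

\appendix
\section{Proofs}

Write $H$ for entropy, $\mathsf I$ for mutual information, and $D(\nu)=\KL(\nu\|\mu)=\log n!-H(\nu)$. Densities are taken with respect to $\mu$. The kernel $P_\ell$ is symmetric, has zero diagonal, and its nonzero entries are at least $n^{-\ell}$.

\subsection{Annealing Proofs}\label{app:anneal}

\begin{lemma}\label{lem:valid}
Algorithm~\ref{alg} is valid for every $S>0$.
\end{lemma}

\begin{proof}
The kernel $K_k$ of step $k$ satisfies $S(y)^{q_k}K_k(y,z)=S(z)^{q_k}K_k(z,y)$. Summation by parts gives
\begin{equation}\label{eq:parts}
e_q=\prod_{k=0}^{M-1}\big(S(X_k)/S(X_{k+1})\big)^{q_k}.
\end{equation}
Hence, when $x\sim\mu$,
\[
\E e_q=\frac1{n!}\sum_{x_0,\dots,x_M}\ \prod_{k=0}^{M-1}K_k(x_{k+1},x_k)=1,
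\]
by summing over $x_0,x_1,\dots$ in turn. Apply Markov's inequality to the average of the $e_q$.
\end{proof}

\begin{lemma}\label{lem:entropy}
For every law $\nu$ on $\Sn$ and $2\le\ell\le n$,
\[
D(\nu)\le\frac n{\ell-1}\{H(\nu P_\ell)-H(\nu)\}+\ell\log n.
\]
\end{lemma}

\begin{proof}
Let $X\sim\nu$. For an independent uniform $m$-set $A$ and a uniform $i\in A$, put $h_m=H(X(i)\mid A,i,X|_{A^c})$. The chain rule, applied in a random order, gives $\sum_{m=1}^nh_m=H(\nu)$.

For $m\ge\ell$, let $\mathbf i=(i_1,\dots,i_\ell)$ be a uniform tuple of distinct elements of $A$. Form $Y$ from $X$ by moving the value at $i_j$ to $i_{j+1}$, cyclically. Then $Y\sim\nu P_\ell$, and
\[
H(Y)-H(X)=\mathsf I(A,\mathbf i;Y)\ge\mathsf I(\mathbf i;Y\mid A)=\sum_{j=0}^{\ell-1}\log(m-j)-H(\mathbf i\mid A,Y).
\]
The pair $(A,Y)$ determines $X|_{A^c}$, and hence the matrix
\[
\pi_{a,v}=\mathbb P(X(a)=v\mid A,X|_{A^c}),\qquad a\in A,\ v\in Y(A).
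\]
This matrix is doubly stochastic. Summing over $a_1,a_2,\dots$ in turn shows that
\[
R(a_1,\dots,a_\ell)=\frac1m\prod_{j=1}^{\ell-1}\pi_{a_j,Y(a_{j+1})}
\]
is a probability on $A^\ell$. Since $Y(i_{j+1})=X(i_j)$, Gibbs' inequality gives
\[
H(\mathbf i\mid A,Y)\le-\E\log R(\mathbf i)=\log m+(\ell-1)h_m.
\]
Therefore $H(\nu P_\ell)-H(\nu)\ge\sum_{j=1}^{\ell-1}\{\log(m-j)-h_m\}$. The left side is nonnegative and does not depend on $m$. Sum over $m=\ell,\dots,n$ and use $\prod_{m=\ell}^n(m-j)\ge n!/n^\ell$.
\end{proof}

For the rest of this subsection, fix $\ell\ge2$ and $b,d>0$, write $P=P_\ell$, and assume
\begin{equation}\label{eq:stable}
1\le S\le n^b,\qquad PS\ge\Big(1-\frac{d(\ell-1)}n\Big)S.
\end{equation}
Sums over $\{y,z\}$ run over unordered pairs of arrangements, labelled so that $S(y)\ge S(z)$. Put $\omega_{yz}=P(y,z)/n!$. The \emph{imbalance} of a density $f$ at exponent $q$ is
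\[
\eta_q(f)=\sum_{\{y,z\}}\omega_{yz}\,\iota_{yz},\qquad
\iota_{yz}=\big|f(y)(S(z)/S(y))^q-f(z)\big|.
\]

\begin{lemma}\label{lem:balance}
In the run of Algorithm~\ref{alg} with parameter $q$ from a fixed $x$, let $X_k$ have law $\nu_k$ and density $f_k$. Then
\[
\sum_{k=0}^{M-1}\eta_{q_k}(f_k)^2\le2(\log n!+qb\log n).
\]
\end{lemma}

\begin{proof}
Let $\pi\propto S^{q_k}\mu$, and let $K$ be the kernel of step $k$ without the factor $\frac12$ in the acceptance probability. Put
\[
J(y,z)=\nu_k(y)K(y,z),\qquad\Pi(y,z)=\pi(y)K(y,z),\qquad\bar J=(J+J^\top)/2.
\]
Both $\Pi$ and $\bar J$ are symmetric, the marginals of $\bar J$ equal $\nu_{k+1}$, and $\|J-\bar J\|_1=\eta_{q_k}(f_k)$. By symmetry, Pinsker's inequality and data processing,
\[
\KL(\nu_k\|\pi)=\KL(J\|\Pi)=\KL(J\|\bar J)+\KL(\bar J\|\Pi)\ge\tfrac12\eta_{q_k}(f_k)^2+\KL(\nu_{k+1}\|\pi).
\]
Up to an additive constant, $\KL(\nu\|\pi)$ equals $D(\nu)-q_k\nu(\log S)$. Summing over $k$ and using \eqref{eq:parts} gives $\frac12\sum_k\eta_{q_k}(f_k)^2\le\log n!-\E\log e_q$. Finally, $e_q\ge n^{-bq}$.
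\end{proof}

The next lemma is the main step. It says that a nearly balanced law cannot concentrate on a set of measure much less than $e^{-dq}$.

\begin{lemma}\label{lem:key}
For each $\eps\in(0,1]$ there is $C_1$ such that, for all real $q\in[2,n^2]$, densities $f$ and sets $B\subseteq\Sn$,
\[
\mu(f\one_B)\le n^{C_1}e^{(1+\eps)dq}\mu(B)+n^{-6}+n^{C_1}\eta_q(f).
\]
\end{lemma}

\begin{proof}
Define
\begin{align*}
\beta&=n^{-\ell-1},& K&=(1+\eps)(q+2)+2\log(1/\beta),\\
L_0&=(12/\eps)\log n,& L&=dK+1+\ell\log n+2L_0.
\end{align*}
Thus $L=(1+\eps)dq+O(\log n)$. Let $\varphi(r)=r\min\{1,(re^{-L})^\eps\}$, $g=\varphi\circ f$, and $Z=\mu(g)\in(0,1]$. Since $\mu(f\one_B)\le e^L\mu(B)+Z$, it suffices to bound $Z$. We do so by estimating $D(\nu)$ from both sides, where $\nu=g\mu/Z$.

\emph{Step 1: the gain in entropy.} Let $X\sim\nu$ and $Y\sim P(X,\cdot)$. The probability $\rho=(\nu+\nu P/n)/(1+1/n)$ satisfies $\rho(Y)\ge\{\nu(Y)+\beta\nu(X)\}/(1+1/n)$. As $H(Y)\le-\E\log\rho(Y)$,
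\[
H(Y)-H(X)\le\frac1n+\E\log\frac{g(X)+\beta g(Y)}{g(Y)+\beta g(X)}.
\]
Put $G(u,v)=(u-v)\log\frac{u+\beta v}{v+\beta u}$, with $G(0,0)=0$. Combining the two orientations of each pair gives
\begin{equation}\label{eq:gain}
Z\{H(\nu P)-H(\nu)\}\le\frac Zn+\sum_{\{y,z\}}\omega_{yz}\,G(g(y),g(z)).
\end{equation}

\emph{Step 2: comparison with the drift of $S$.} For a pair $\{y,z\}$, put $a=\log(S(y)/S(z))\ge0$ and
\[
V_{yz}(u,v)=u(1-e^{-a})+v(1-e^a)=(1-e^{-a})(u-ve^a).
\]
By \eqref{eq:stable},
\begin{equation}\label{eq:drift}
\sum_{\{y,z\}}\omega_{yz}V_{yz}(g(y),g(z))=\mu\big(g\,(1-PS/S)\big)\le\frac{Zd(\ell-1)}n.
\end{equation}
Let $u=g(y)$ and $v^*=\varphi(f(y)e^{-qa})$. As a function of $\log r$, $\log\varphi(r)$ has slope in $[1,1+\eps]$. So $v^*=ue^{-w}$ for some $w\in[qa,(1+\eps)qa]$. We have
\begin{align*}
G(u,v^*)&\le u(1-e^{-w})\min\{w,\log(1/\beta)\},\\
1-e^{-w}&\le\tfrac q{q-1}\,(1-e^{-(w-a)}),\\
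\min\{w,\log(1/\beta)\}&\le\{(1+\eps)q+\log(1/\beta)\}(1-e^{-a}).
\end{align*}
The second line uses $w-a\ge(1-1/q)w$ and concavity. The third uses $1-e^{-a}\ge a/(1+a)$. Since $q/(q-1)\le2$ and $q^2/(q-1)\le q+2$, the three lines give
\[
G(u,v^*)\le K\,V_{yz}(u,v^*).
\]

The function $\varphi$ is $2$-Lipschitz, so $|g(y)-v^*|\le2\iota_{yz}$. Also $|\partial_vV_{yz}|\le n^b$, and
\[
|\partial_vG(u,v)|\le\log(1/\beta)+\frac{|u-v|}{v+\beta u}\le\frac2\beta.
\]
With $N=4/\beta+2Kn^b=n^{O(1)}$, it follows that
\[
G(g(y),g(z))\le K\,V_{yz}(g(y),g(z))+N\iota_{yz}.
\]
Combining this with \eqref{eq:gain}, \eqref{eq:drift} and Lemma~\ref{lem:entropy} yields
\begin{equation}\label{eq:upper}
ZD(\nu)\le Z(L-2L_0)+nN\eta_q(f).
\end{equation}

\emph{Step 3: the lower estimate.} We claim that $g\log g\ge g(L-L_0)-L_0n^{-6}f$ pointwise. This is clear if $f=0$ or $f\ge e^L$. Otherwise put $\xi=(fe^{-L})^\eps<1$, so that $g=f\xi$ and $\log g-L\ge(2/\eps)\log\xi$. If $\xi\ge n^{-6}$, the last quantity is at least $-L_0$. If $\xi<n^{-6}$, then $g(\log g-L)\ge(2/\eps)f\xi\log\xi\ge-L_0n^{-6}f$. This proves the claim.

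As $Z\le1$, we obtain
\[
ZD(\nu)\ge\mu(g\log g)\ge Z(L-L_0)-L_0n^{-6}.
\]
Comparison with \eqref{eq:upper} gives $Z\le n^{-6}+nN\eta_q(f)$.
\end{proof}

\begin{proposition}\label{prop:engine}
Fix $\kappa>1$ and $0<c<\kappa^{1/d}-1$. For a suitable $M=n^{O(1)}$, every $S$ satisfying \eqref{eq:stable} and every $x$, Algorithm~\ref{alg} returns with high probability
\[
\hat p\le n^C\mu\big(S\ge S(x)/\kappa\big)^c.
\]
\end{proposition}

\begin{proof}
Choose $\eps\in(0,1]$ and an integer $J$ so that $(1+h/d')^J-1\ge c$, where $d'=(1+\eps)d$ and $h=(\log\kappa)/J$. For $0\le j\le J$, put $u_j=S(x)e^{jh}/\kappa$ and $p_j=\mu(S\ge u_j)$. Define $r_j$ by
\[
n^{C_1}e^{d'r_j}p_j=n^{-6}.
\]
Since $p_j\ge1/n!$, we have $r_0\le\dots\le r_J\le n^2$. If $r_0<2$, then $p_0\ge n^{-O(1)}$ and there is nothing to prove. So assume $r_0\ge2$. By Lemma~\ref{lem:key}, every density $f$ satisfies
\begin{equation}\label{eq:escape}
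\mu(f\one_{\{S\ge u_j\}})\le2n^{-6}+n^{C_1}\eta_q(f)\qquad\text{for }2\le q\le r_j.
\end{equation}

We first apply \eqref{eq:escape} with $j<J$, $q=r_j$ and $f\propto S^q\one_{\{S\ge u_j\}}$. Only pairs with $S(y)\ge u_j>S(z)$ contribute to $\eta_q(f)$, and their total weight is at most $p_j$. Hence
\[
\frac1{2n^{C_1}}\le\eta_q(f)\le\frac{p_ju_j^q}{\mu(S^q\one_{\{S\ge u_j\}})}\le\frac{p_j}{p_{j+1}}\,e^{-hr_j}.
\]
This says that $r_{j+1}\ge(1+h/d')r_j-O(\log n)$. Iterating and summing the geometric series gives
\begin{equation}\label{eq:sum}
h\sum_{j<J}r_j\ge c\,d'r_0-O(\log n)=c\log(1/p_0)-O(\log n).
\end{equation}

Now consider the run with $q=\lfloor r_J\rfloor$, and take $M=\lceil n^{2C_1+15}\rceil$. Call $k\in\{1,\dots,M\}$ \emph{bad} if $2\le q_k\le r_j$ and $S(X_k)\ge u_j$ for some $j\le J$. By \eqref{eq:escape}, Lemma~\ref{lem:balance} and Cauchy--Schwarz, the expected fraction of bad steps is $O(n^{-6})$. With high probability this fraction is at most $n^{-4}$.

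If $k$ is not bad and $q_k\ge2$, then $S(X_k)<u_j$ for the least $j$ with $q_k\le r_j$. Therefore
\[
\log\frac{S(x)}{S(X_k)}\ge h\,\#\{j<J:q_k\le r_j\}.
\]
At the other steps, this inequality fails by at most $\log\kappa+b\log n$. When each step is given weight $q/M$, those steps have total weight $O(1)$. The steps with $q_k\le r_j$ have total weight at least $\min\{r_j,q\}\ge r_j-1$. Consequently
\[
\log e_q=\frac qM\sum_{k=1}^M\log\frac{S(x)}{S(X_k)}\ge h\sum_{j<J}r_j-O(\log n).
\]
Since $\hat p\le n^2/e_q$, the result follows from \eqref{eq:sum}.
\end{proof}

\subsection{Proofs of the General Results}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Write $P=P_\ell$ and $\rho=(1-1/\ell)\log\frac1{1-s}$. Choose a constant $d$ so large that $\kappa=e^{d\rho}/9$ satisfies $\kappa^{1/(d+1)}-1>c$. Put $\vartheta=1+d(\ell-1)/n$. With $k$ as in \eqref{eq:k}, we have $\vartheta^k\to e^{d\rho}$. For $v\in\{1,\dots,n^b\}$, define
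\[
S_v^0=\max\Big\{1,\ \max_{1\le j\le k}\vartheta^jP^j\one_{\{T\ge v\}}\Big\}.
\]
For $1\le j\le k$ we have $S_v^0\ge\vartheta^{j-1}P^{j-1}\one_{\{T\ge v\}}$. Applying $P$ to this and to $S_v^0\ge1$ shows that
\[
PS_v^0\ge S_v^0/\vartheta\ge(1-d(\ell-1)/n)S_v^0.
\]

We now make $S_v^0$ computable. For each $j$, draw once and for all $n^6$ independent products of $j$ random $\ell$-cycles. Define $S_v$ by replacing $P^j\one_{\{T\ge v\}}(z)$ with the fraction of these products $\sigma$ for which $T(z\sigma)\ge v$. Run Algorithm~\ref{alg} on each $S_v$ to get $\hat p_v$, and return $\min\{1,n^b\min_v\hat p_v\}$. The products are independent of $x$, so this is valid by Lemma~\ref{lem:valid} and a union bound.

By Hoeffding's inequality, all the fractions are within $n^{-2}$ of their means, except with probability at most $2kn^b\,n!\,e^{-2n^2}$. In that case $\|S_v-S_v^0\|_\infty=O(n^{-2})$, so $S_v$ satisfies \eqref{eq:stable} with $d+1$ in place of $d$. For $v=t_s$, we have $S_v(x)\ge e^{d\rho}/3=3\kappa$. By Markov's inequality,
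\[
\mu\big(S_v\ge S_v(x)/\kappa\big)\le\mu(S_v^0\ge2)\le\sum_{j=1}^k\vartheta^jp(t_s)=O(n)\,p(t_s).
\]
Apply Proposition~\ref{prop:engine}.
\end{proof}

\begin{lemma}\label{lem:merge}
Suppose a valid polynomial procedure gives $\hat p_1\le n^Cp(u)^c$ with high probability, where $c>1$ is fixed and $u=u(x)\le t$. Then another gives $\hat p\le2p(u)$ with high probability.
\end{lemma}

\begin{proof}
Let $C'=(C+1)/(c-1)$. Draw $B=\lceil n^{C'+1}\rceil$ uniform arrangements, let $B'$ count those with $T\ge t$, and put $\hat p_0=(1+B')/(1+B)$. Then $\hat p=\min\{1,\frac32\hat p_0,3\hat p_1\}$ is valid by a union bound. If $p(u)\le n^{-C'}$, then $3\hat p_1\le p(u)$ with high probability. Otherwise $Bp(u)\ge n$, and $B'$ is dominated by a binomial variable with mean $Bp(u)$. Chernoff's bound then gives $\hat p_0\le\frac43p(u)$ with high probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
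The case $T\equiv0$ is trivial. We first bound the range of $T$. Let $Q=\frac1n\mathrm{Id}+\frac{n-1}nP_2$ and $k=\lceil n\log n\rceil$. The upper bound of \citet{DS} shows that the density of $Q^k(z,\cdot)$ tends to $1$ in $L^2(\mu)$. By Cauchy--Schwarz, all entries of $Q^{2k}$ are at most $2/n!$ for large $n$. Condition~\ref{cond} now gives
\[
2\mu(T)\ge(1-2d/n)^{2k}\max T\ge2n^{-5d}\max T.
\]
With $b=5d+1$, it follows that $\mu(T\ge n^{-b}\max T)\ge n^{-b}$.

Let $a$ be the largest value of $T$ on $\lceil n^{b+1}\rceil$ uniform arrangements drawn independently of $x$. If $a\le0$, return $1$. Otherwise run Algorithm~\ref{alg} on $S=\max\{1,T/a\}$. This is valid, conditionally on $a$, by Lemma~\ref{lem:valid}.

With high probability, $a\ge n^{-b}\max T$. Also $p(a)\ge n^{-b-4}$ with high probability, by a union bound and the inequality $\mu\{z:p(T(z))\le\alpha\}\le\alpha$. On these events $S$ satisfies \eqref{eq:stable} with $d_1=d\ell/(\ell-1)$ in place of $d$. Choose the constant $\ell$ so large that $c<\kappa^{1/d_1}-1$.

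If $t/\kappa\le a$, then $p(t/\kappa)\ge n^{-b-4}$ and \eqref{eq:order} is trivial. Otherwise $\{S\ge S(x)/\kappa\}=\{T\ge t/\kappa\}$, and Proposition~\ref{prop:engine} gives \eqref{eq:order}. When $\kappa>2^d$, take $c>1$ and apply Lemma~\ref{lem:merge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the familiar device of hiding a random family behind an oracle. Choose $\theta>1/(1+c)$ with $\theta<1-s$ in case (a), and with $\theta<\kappa^{-1/d}$ in case (b). For a small constant $\delta>0$, let $m=\lfloor\delta n\rfloor$ and $j=\lfloor\theta m\rfloor$. Write $O(z)=\{i:z(i)\le m\}$. For a family $\mathcal C$ of $m$-sets of sites, define the scan statistic
\[
T_{\mathcal C}(z)=\max\Big\{j,\ \max_{A\in\mathcal C}|A\cap O(z)|\Big\}.
\]
An $\ell$-cycle misses a given site with probability $1-\ell/n$, so $T_{\mathcal C}$ has order $1$. By the inequalities of Jensen and Bernoulli, $T_{\mathcal C}^d$ has order $d$. We use $T_{\mathcal C}$ in case (a) and $T_{\mathcal C}^d$ in case (b).

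Let $N=\binom nm$, and let $\psi=\mu(|A\cap O(z)|>j)$ for a fixed $m$-set $A$. Then $N\psi\ge1$, and
\[
N\le(en/m)^m,\qquad\psi\le\binom m{j+1}(m/n)^{j+1}\le2^m(m/n)^{\theta m}.
\]

First take $\mathcal C=\{O(x)\}$. In case (b), $t/\kappa>j^d$. In case (a), $t_s>j$, because by Chebyshev's inequality $(1-s+o(1))m$ sites of $O(x)$ are undisturbed with probability tending to one. In both cases the procedure returns $\hat p\le n^C\psi^c$ with probability at least $1/2$.

Suppose it makes at most $M$ evaluations. Include each $m$-set in $\mathcal C$ independently with probability $\xi=1/(4MN\psi)$, and draw $x\sim\mu$ independently. Condition on $x$, on the event $O(x)\in\mathcal C$, and on the procedure's random numbers. Each point $z$ queried in the run for $\{O(x)\}$ has exactly $N\psi$ sets $A$ with $|A\cap O(z)|>j$. With probability at least $3/4$, none of these sets other than $O(x)$ belongs to $\mathcal C$, and then the run for $\mathcal C$ is identical.

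Hence $\mathbb P(\hat p\le n^C\psi^c)\ge\xi/4$. Validity for each fixed $\mathcal C$ forces $\xi/4\le n^C\psi^c$, so
\[
16n^CM\ge\frac1{N\psi^{1+c}}\ge\big(e\,2^{1+c}\,\delta^{\theta(1+c)-1}\big)^{-m}.
\]
The right side is at least $e^m$ when $\delta$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Given $(A,i)$, let $Q$ be the symmetric kernel of the first swap. The second swap has kernel
\[
R(y,z)=Q(y,z)e^{\theta T(z)}/(Qe^{\theta T})(y).
\]
The product $QR$ is reversible for $e^{\theta T}\mu$, so validity follows as in Lemma~\ref{lem:valid}.

Let $\nu$ be the current law, let $Y$ be the state after the first swap, and use the notation of Lemma~\ref{lem:entropy}. Gibbs' inequality with the probability $a\mapsto\pi_{i,Y(a)}$ gives $\mathsf I(j;Y\mid A,i)\ge\log m-h_m$ for each $m$. Averaging over $m$, the mean of $D(\nu Q)$ is at most $(1-1/n)D(\nu)$.

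Put $F(\nu)=D(\nu)-\theta\nu(T)$. The kernel $R$ maps $(Qe^{\theta T})\mu$ to $e^{\theta T}\mu$. By data processing and Jensen's inequality,
\[
F(\nu QR)\le D(\nu Q)-\nu Q(\log Qe^{\theta T})\le D(\nu Q)-\theta\nu(Q^2T).
\]
The mean of $Q^2$ is a mixture of $\mathrm{Id}$, $P_2$ and $P_3$. Since $F$ is convex, the law $\nu'$ after one step satisfies
\[
F(\nu')\le F(\nu)-\{D(\nu)-3d\theta\nu(T)\}/n.
\]
Let $\Psi=\log\mu(e^{6d\theta T})\ge0$. The Gibbs variational principle gives $D(\nu)\ge6d\theta\nu(T)-\Psi$, so the braces are at least $(F(\nu)-\Psi)/2$. Initially $F\le\log n!\le n^2$. After $\lceil4n\log n\rceil$ steps, therefore, $F\le\Psi+1$. Since also $F\ge(6d-1)\theta\,\E T(X)-\Psi$, the result follows.
\end{proof}

\subsection{LISA and GISA Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:lisa}]
Centre $L$ so that $\sum_{i,v}a_{i,v}=0$. A site moved by the cycle receives each of the other $n-1$ values with equal probability. Hence
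\[
P_\ell L(z)=\Big(1-\frac\ell n\Big)L(z)+\frac\ell{n(n-1)}\sum_i\sum_{v\ne z(i)}a_{i,v}=\rho_1L(z),\qquad\rho_1=1-\frac\ell{n-1}.
\]
By Jensen's inequality, $\|L\|$ has order $n/(n-1)$. Apply Theorem~\ref{thm:order} with a fixed $d>1$ such that $2^d<\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gisa}]
For $i\ne j$, write $w_{i,j}=\bar m/(n-1)+a_i+a_j+r_{i,j}$ with $a_i=(m_i-\bar m)/(n-2)$. The symmetric matrix $(r_{i,j})$, with zero diagonal, has zero row sums. Thus
\[
\tilde\gamma:=\gamma-\mu(\gamma)=\gamma^{(1)}+\gamma^{(2)},\qquad\gamma^{(2)}(z)=\sum_{i\ne j}r_{i,j}\lambda_{z(i),z(j)}.
\]
The part $\gamma^{(1)}$ is linear and centred, so $P_\ell\gamma^{(1)}=\rho_1\gamma^{(1)}$. The matrices of the form $(r_{i,j})$ carry the irreducible representation $(n-2,2)$ of $\Sn$. Its character is the number of fixed $2$-sets minus the number of fixed points. By Schur's lemma,
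\[
P_\ell\gamma^{(2)}=\rho_2\gamma^{(2)},\qquad\rho_2=\frac{(n-\ell)(n-\ell-3)+2\cdot\one_{\{\ell=2\}}}{n(n-3)}.
\]
For $2\le\ell\le n/2$, we have $0\le\rho_2\le\rho_1$ and $\rho_2\ge1-2\ell/(n-3)$. Moreover,
\begin{equation}\label{eq:two}
P_\ell\tilde\gamma=\rho_1\tilde\gamma-(\rho_1-\rho_2)\gamma^{(2)}.
\end{equation}

Put $T^\dagger=\max\{|\tilde\gamma|,|\gamma^{(2)}|\}$. Where the first entry is larger, \eqref{eq:two} gives $P_\ell T^\dagger\ge|P_\ell\tilde\gamma|\ge\rho_2T^\dagger$. Elsewhere, $P_\ell T^\dagger\ge|P_\ell\gamma^{(2)}|=\rho_2T^\dagger$. So $T^\dagger$ has order $2n/(n-3)$. As $T^\dagger(x)\ge t$ and $\kappa>4$, Theorem~\ref{thm:order} gives a fixed $c>1$ and a valid $\hat p_1$ such that, with high probability,
\begin{equation}\label{eq:dagger}
\hat p_1\le n^C\mu(T^\dagger\ge t/\kappa)^c.
\end{equation}
Since $T^\dagger\le T+\Delta$, the first bound follows from Lemma~\ref{lem:merge}. For Moran's $I$, we have $\sum_{v\ne u}\lambda_{u,v}=-(y_u-\bar y)^2/\hat\sigma^2$. Therefore $\Delta\le2n\max_i|a_i|\le3\max_i|m_i-\bar m|$.

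For the second bound, we show that
\begin{equation}\label{eq:tails}
\mu(T^\dagger\ge6.2u)\le n^5p(u)\qquad\text{for all }u\ge0.
\end{equation}
Let $\tau$ be the standard deviation of $\gamma$. The function $\tilde\gamma$ lies in a translation invariant space of functions on $\Sn$ of dimension at most $n^4$. The squares of an orthonormal basis of such a space sum to its dimension at every point. Hence $T\le n^2\tau$, and we may assume $\tau>0$. If $u\le\tau/2$, this gives $p(u)\ge3/(4n^4)$, and \eqref{eq:tails} is trivial.

Suppose $u>\tau/2$ and take $\ell=\lfloor n/2\rfloor$. Then $\rho_1\to\frac12$ and $\rho_2\to\frac14$, so \eqref{eq:two} gives $|\gamma^{(2)}|\le2.01\,T+4.01\,P_\ell T$. At a point with $T^\dagger\ge6.2u$ and $T<u$, it follows that $P_\ell T\ge1.04u$. At such a point,
\[
P_\ell\one_{\{T\ge u\}}\ge\frac{0.04u}{n^2\tau}\ge\frac1{50n^2}.
\]
By Markov's inequality these points have measure at most $50n^2p(u)$, which proves \eqref{eq:tails}. Finally, use \eqref{eq:dagger} with $\kappa=25/6.2>4$, then \eqref{eq:tails} with $u=t/25$, and then Lemma~\ref{lem:merge}.
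\end{proof}

For balanced $\pm1$ data, Moran's $I$ has $\gamma^{(1)}=0$. Jensen's inequality then shows that $(I-\mu(I))_+$ has order $2n/(n-3)$, as stated after Theorem~\ref{thm:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For a symmetric $N\times N$ matrix $A$ with zero diagonal, let $\mathrm{OPT}=\max_{\xi\in\{\pm1\}^N}\xi^\top A\xi$. \citet{ABHKS} prove that approximating $\mathrm{OPT}$ within a factor $(\log N)^\delta$ is quasi-NP-hard for some $\delta>0$. We show that $U$ would give a constant factor approximation.

Normalize so that $\max|a_{i,j}|=1$. Then $1\le\mathrm{OPT}\le N^2$. It suffices to distinguish $\mathrm{OPT}\ge4\beta$ from $\mathrm{OPT}\le\beta/(4\kappa)$ for each power of two $\beta\in[1,N^2]$. By the method of conditional expectations, find $\xi_0$ with $\xi_0^\top A\xi_0\ge0$. If this value exceeds $\beta$, the second case is excluded. So assume it is at most $\beta$.

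Build a map from three parts:
\begin{itemize}
\item $N$ sites with weights $A$ and data $\xi_0$;
\item $N$ isolated sites with data $-\xi_0$;
\item $m=2N^3$ disjoint edges with $w_{i,j}=w_{j,i}=\beta/(2m)$, half carrying $(1,1)$ and half carrying $(-1,-1)$.
\end{itemize}
The data are balanced. For any arrangement, $I=\xi^\top A\xi+\beta R$, where $\xi$ is the data on the first part and $R\in[-1,1]$ is the mean product across the $m$ edges. Also $|\mu(I)|\le2N^2/(n-1)=o(1)$. Hence $\beta-o(1)\le t\le2\beta+o(1)$.

Suppose $\mathrm{OPT}\ge4\beta$. A uniform arrangement places an optimal $\xi$ on the first part with probability at least $3^{-N}$, and then $I\ge3\beta$. So $U\ge p(t)\ge3^{-N}$.

Suppose instead $\mathrm{OPT}\le\beta/(4\kappa)$. Then $T\ge t/\kappa$ forces $R\ge1/(2\kappa)$. For independent signs, this has probability at most $e^{-m/(8\kappa^2)}$ by Hoeffding's inequality. Conditioning on balance multiplies it by at most $n+1$. So $U\le e^{-\Omega(N^3)}$, and the two cases are distinguished.
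\end{proof}

\end{document}
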